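# Standard Errors for Two-Way Clustering When the Time Effects Cancel

Claude

*Autonomous unpublished manuscript*

**Abstract.** A serially correlated time effect can be large in every period and still have zero long-run variance. This happens when the data are changes in a variable whose aggregate component is stationary. We ask what such cancellation does to two-way clustered inference with $N$ firms and $T$ periods. The confidence interval of Chiang, Hansen and Sasaki (2022) can be too long by a diverging factor, or collapse to a point. We classify its limits and show that its worst asymptotic coverage at the 95% level is $P(\chi^2_1>1)\approx31.7\%$. We propose a tapered estimator and a standard error that, when $N/T^2\to0$, are valid for every geometrically mixing process in their model, with no non-degeneracy condition. The sample mean is uniformly efficient if and only if $N/T\to0$. In panels without a dominant firm-time interaction, uniformly valid intervals as short as those based on known covariances exist if and only if $N/T^2\to0$, and ours is one. In wider panels the loss must diverge, and ours can be made to diverge arbitrarily slowly.

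## 1. Introduction

Two-way dependence in a panel is commonly modelled by $X_{it}=f(\alpha_i,\gamma_t,\varepsilon_{it})$, with a firm effect, a time effect and an idiosyncratic shock. The standard errors of Cameron, Gelbach and Miller (2011, CGM) treat the $\gamma_t$ as independent. Chiang, Hansen and Sasaki (2022, CHS) let them be serially correlated. Their inference theory requires that the additive firm effect has positive variance, or the additive time effect has positive long-run variance, or the data are i.i.d.

An independent time effect with zero long-run variance is simply absent. A serially correlated one can be present and cancel over time, as $g_t-g_{t-1}$ does. Growth rates have this form when the business cycle is stationary around a trend. So does the gap between two growth rates whose aggregate components are cointegrated. A researcher will rarely know whether the cancellation is exact. How precisely can the mean then be estimated, and can a standard error report that precision?

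The literature on degeneracy has concentrated on a different problem, the product-normal limits caused by firm-time interactions. See Menzel (2021), Davezies, D'Haultfœuille and Guyonvarch (2025) and, with serial dependence, Hounyo and Lin (2026). Chen and Vogelsang (2024) develop fixed-$b$ theory for the CHS estimator.

The closest work is Hounyo, Lin and Song (2026). They point out that a differenced time effect contributes at the rate $\sqrt{NT}$, and they exclude it from their degenerate limit. For a scalar mean with a cancelling time effect and no firm effect, the variance condition for their exact band fails. Their conservative band then has width at least of order $T^{-1/2}/\log T$. When $N$ and $T$ are comparable, we obtain width of order $T^{-1}$, with exact coverage and the optimal constant in additive models.

We make three contributions. First, we find the limit of the CHS interval for every geometrically mixing process in their model, and deduce its exact worst-case coverage. Second, we give an interval that is valid for all of these processes. It uses blocks of time much longer than $\sqrt N$, whereas CHS require a bandwidth much shorter than $\sqrt N$. Third, we determine when ignorance of the covariances is costless. The boundary is $N\asymp T^2$, and we prove matching upper and lower bounds.

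Several ingredients are borrowed. For a single series, Vitale (1973) and Adenstedt (1974) showed that the sample mean is inefficient when the spectrum vanishes at zero. Vogelsang (1998) and McElroy and Politis (2013) studied related inference problems. Tapered local averages are used to remove microstructure noise by Jacod et al. (2009), and clustering on blocks of time follows Bester, Conley and Hansen (2011). Our lower bound uses local alternatives to a moving-average unit root, as in Tanaka (1990).

Section 2 describes the problem and the method informally. Section 3 gives the theory, Section 4 treats wide panels, and Section 5 discusses limitations. All proofs are in the appendix.

## 2. Two-Way Dependence with Cancelling Time Effects

### 2.1 Least Squares Estimation

We observe a scalar panel
$$X_{it}=f(\alpha_i,\gamma_t,\varepsilon_{it}),\qquad i\le N,\ t\le T. \tag{2.1}$$
It may be a linear combination of the coordinates of a vector panel. The least squares estimator of $\theta=E[X_{it}]$ is the sample mean $\hat\theta$. Following CHS, write
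$$X_{it}=\theta+a_i+b_t+e_{it},\qquad a_i=E[X_{it}\mid\alpha_i]-\theta,\qquad b_t=E[X_{it}\mid\gamma_t]-\theta .$$
Split $e_{it}$ into the interaction $v(\alpha_i,\gamma_t)=E[e_{it}\mid\alpha_i,\gamma_t]$ and a remainder $r_{it}$ with variance $\sigma^2$.

For a centered stationary sequence $x_t$, let $h_x(\omega)=\sum_jE[x_0x_j]e^{\mathrm ij\omega}$. Put $\Sigma_a=E[a_i^2]$, $\Sigma_b=h_b(0)$ and $\Sigma_e=h_e(0)$. Note that $h_e\ge\sigma^2$. Theorem 1 of CHS approximates $\operatorname{var}(\hat\theta)$ by
$$V_0=\frac{\Sigma_a}N+\frac{\Sigma_b}T+\frac{\Sigma_e}{NT}.$$

Our benchmark is $V^*$, the smallest variance of $\sum c_{it}X_{it}$ over weights summing to one. By convexity and symmetry, the best weights can be taken equal across firms. Thus
$$V^*=\frac{\Sigma_a}N+\min_{c_1+\dots+c_T=1}\int|\check c|^2h,\qquad h=h_b+\frac{h_e}N. \tag{2.2}$$
Here $\check c(\omega)=\sum_tc_te^{\mathrm it\omega}$, and $\int$ without a stated measure is the average over $[-\pi,\pi]$.

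Let $z$ be the $1-\tau/2$ normal quantile. We call $2z\sqrt{V^*}$ the *oracle length*. It is the length of the generalized least squares interval with known covariances.

### 2.2 Variance Estimation

For an integer bandwidth $M$, define
$$\langle x,y\rangle_M=\frac1T\sum_{t,s\le T}\Big(1-\frac{|t-s|}{M+1}\Big)_+x_ty_s .$$
The CHS estimator with triangular weights is $\hat\Omega=\hat\Omega_1+\hat\Omega_2$, where
$$\hat\Omega_1=\frac1{N^2}\sum_i(\bar X_{i\cdot}-\hat\theta)^2,\qquad \hat\Omega_2=\frac1{N^2T}\sum_{i\ne j}\langle X_i-\hat\theta,X_j-\hat\theta\rangle_M .$$
Here $X_i$ is the time series of firm $i$, and a dot marks an averaged index. After the eigenvalue correction, the *CHS interval* is $\hat\theta\pm z\max(\hat\Omega,0)^{1/2}$.

### 2.3 Cancelling Time Effects

Suppose log firm size is the sum of a trend $\theta t$, a stationary aggregate cycle $g_t$ and a firm-specific random walk. The growth rate is
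$$X_{it}=\theta+g_t-g_{t-1}+\varepsilon_{it}. \tag{2.3}$$
This is (2.1) with $\gamma_t=(g_t,g_{t-1})$. With independent standard normal shocks,
$$V_0=\frac1{NT},\qquad \operatorname{var}(\hat\theta)=\Big(1+\frac{2N}T\Big)V_0 .$$
At the dimensions of the stock panel in CHS, $(N,T)=(779,119)$, the factor is about 14. So their variance formula misses a leading term under cancellation. Their inference theorems exclude this case and are unaffected.

The cycle can also enter through exposures $\alpha_i$ with mean zero:
$$X_{it}=\theta+\alpha_i(g_t-g_{t-1}). \tag{2.4}$$

In both examples the estimator and its standard error see the cycle differently. The sample mean picks up $g_t$ only at the two ends of the sample. The variance estimator picks it up at the ends of every window of length $M+1$.

### 2.4 Variance Estimation with Cancelling Time Effects

We remove the ends. Fix an infinitely differentiable, nondecreasing $\Psi$ that equals 0 on $(-\infty,1]$ and 1 on $[2,\infty)$. Choose integers $\ell$ and $L$ with $5\ell\le L\le T$, and let $K=\lfloor T/L\rfloor$. Define weights
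$$w_s\propto\Psi(s/\ell)\,\Psi((L-s)/\ell),\qquad\sum_sw_s=1 .$$
Form the block averages and their mean,
$$\tilde X_{ik}=\sum_{s=1}^Lw_sX_{i,(k-1)L+s},\qquad\tilde\theta=\frac1{NK}\sum_{i\le N}\sum_{k\le K}\tilde X_{ik}.$$
Then cluster by firm and by block:
$$S_1=\frac1{N^2}\sum_i(\tilde X_{i\cdot}-\tilde\theta)^2,\qquad S_2=\frac1{K^2}\sum_k(\tilde X_{\cdot k}-\tilde\theta)^2,\qquad S_3=\frac1{(NK)^2}\sum_{i,k}(\tilde X_{ik}-\tilde\theta)^2,$$
$$\tilde V=S_1+\max(S_2-S_3,0).$$
The *tapered interval* is $\tilde\theta\pm z\tilde V^{1/2}$. Apart from the maximum, which adapts an idea of Davezies, D'Haultfœuille and Guyonvarch (2025), $\tilde V$ is the CGM estimator for the $N\times K$ array.

The zero weights separate the blocks, and the gradual ramps suppress the cancelling component. That component must fall below the idiosyncratic noise left after averaging $N$ firms. This suggests
$$\sqrt N=o(\ell),\qquad\ell=o(L),\qquad L=o(T), \tag{2.5}$$
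which is feasible exactly when $N=o(T^2)$. With $n=\max(\sqrt N,\log T)$, one choice is $\ell\approx n^{2/3}T^{1/3}$ and $L\approx n^{1/3}T^{2/3}$.

## 3. Econometric Theory

All limits are taken as $N,T\to\infty$.

**Assumption 1.** (i) The sequences $\{\alpha_i\}$, $\{\gamma_t\}$ and $\{\varepsilon_{it}\}$ take values in standard Borel spaces and are independent of each other. The first and third are i.i.d., and the second is strictly stationary. (ii) $0<E|X_{it}-\theta|^p<\infty$ for some $p>4$. (iii) The $\beta$-mixing coefficients of $\gamma_t$ satisfy $\beta(j)\le Be^{-j/B}$ for some $B$.

This is the CHS model with geometric $\beta$-mixing in place of polynomial mixing. None of $\Sigma_a,\Sigma_b,\Sigma_e$ needs to be positive. By Lemma 1 in the appendix, $\Sigma_b=0$ forces $b_t=g_t-g_{t-1}$ for a centered stationary $g_t$. Likewise, $\Sigma_e=0$ forces $e_{it}=g_{it}-g_{i,t-1}$.

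### 3.1 The CHS Interval

Let $\lambda_1,\lambda_2,\dots\geq0$ be the eigenvalues of the kernel
$$H(\alpha_1,\alpha_2)=\sum_{t\in\mathbb Z}E[e_{10}e_{2t}\mid\alpha_1,\alpha_2].$$
With independent standard normal $\xi_j$ and $\zeta_j$, put $\mathcal S=\sigma\xi_0+\sum_{j\ge1}\sqrt{\lambda_j}\,\xi_j\zeta_j$.

**Theorem 1.** *Let Assumption 1 hold and $N/T\to c\in(0,\infty)$. Let $M\to\infty$ be nonrandom with $M=o(T)$. Exactly one of the following applies.*

*(i) $\Sigma_a+\Sigma_b>0$. Then $(\hat\theta-\theta)/\hat\Omega^{1/2}\to_dN(0,1)$.*

*(ii) $a_i=b_t=0$ and $\Sigma_e>0$. Then*
$$\big(\sqrt{NT}(\hat\theta-\theta),\,NT\hat\Omega\big)\to_d\Big(\mathcal S,\ \sigma^2+\sum_j\lambda_j(\xi_j^2+\zeta_j^2-1)\Big).$$

*(iii) $\Sigma_a=\Sigma_b=0$ and $b_t\ne0$. Then*
$$\sqrt{NT}(\hat\theta-\theta)\to_d\sqrt c\,(g-g')+\mathcal S,\qquad MT\hat\Omega\to_p2E[g_0^2]>0,$$
*where $g,g'$ are copies of $g_0$, independent of each other and of $\mathcal S$.*

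*(iv) $a_i=b_t=0$ and $\Sigma_e=0$. Then*
$$\hat\theta-\theta=O_p(N^{-1/2}T^{-1}),\qquad MNT\hat\Omega\to_d2\sum_j\mu_j(\xi_j^2-1),$$
*where $\mu_j\ge0$, not all zero, are the eigenvalues of $E[g_{10}g_{20}\mid\alpha_1,\alpha_2]$.*

*For every $\tau\le0.1$, the smallest asymptotic coverage of the CHS interval over all processes satisfying Assumption 1 is $P(\xi_1^2>1)=0.317\ldots$. It is attained by (2.4) with independent standard normal shocks.*

Appendix A contains the proof. Case (i) is the CHS result. Case (ii) is the interaction limit of Menzel (2021), whose serially dependent version for the mean appears in Hounyo, Lin and Song (2026). We include both because the worst case depends on them.

Cases (iii) and (iv) cannot occur with independent time effects. In (iii) the limit of the sample mean depends on the whole distribution of the cycle, and the interval is too long by a factor of order $\sqrt{T/M}$. In (iv) the interval is either far too long or a single point.

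### 3.2 The Tapered Interval

Let $\tilde b_k$ and $\tilde e_{ik}$ be the block averages of $b_t$ and $e_{it}$. Define
$$V_a=\frac{\Sigma_a}N,\qquad V_b=\frac{E[\tilde b_1^2]}K,\qquad V_e=\frac{E[\tilde e_{11}^2]}{NK},\qquad V=V_a+V_b+V_e .$$
We measure the weight of the interaction by
$$\chi=\frac{\|\tilde H\|_2}{NKV},\qquad\tilde H=E[\tilde e_{11}\tilde e_{21}\mid\alpha_1,\alpha_2].$$
By Cauchy–Schwarz, $\chi\le V_e/V\le1$. Also $\chi=0$ if $v=0$.

**Assumption 2.** $5\ell\le L$, $L=o(T)$ and $\log T=o(\ell)$.

**Assumption 3.** The process may change with $(N,T)$. It satisfies Assumption 1 with a common $B$, it has $V>0$, and $E[x^4]\le B(E[x^2])^2$ for $x=a_1,\tilde b_1,\tilde e_{11}$.

Assumption 3 does not restrict the relative sizes of the components. Its kurtosis condition holds for linear processes with independent innovations of bounded kurtosis, however close their moving-average roots are to one.

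**Theorem 2.** *Under Assumptions 2 and 3, $\tilde V=O_p(V)$. Moreover:*

*(a) If $\chi\to0$, then $\tilde V/V\to_p1$ and $(\tilde\theta-\theta)/\tilde V^{1/2}\to_dN(0,1)$.*

*(b) If $\min(\chi,V_b/V)\to0$, the tapered interval has asymptotic coverage at least $1-\tau$.*

Appendix B contains the proof. The conclusions hold along all such sequences, so they are uniform over classes in which the stated quantity tends to zero uniformly. The relative growth of $N$ and $T$ is unrestricted.

For a fixed process the extra conditions hold automatically. A selection step in the spirit of Menzel (2021) then makes the coverage exact in every case. Define
$$\tilde V_\kappa=S_1+(S_2-S_3)\,1\{S_2-S_3>\kappa S_3\}.$$

**Theorem 3.** *Fix any process satisfying Assumption 1. Let Assumption 2 and (2.5) hold.*

*(a) The tapered interval has asymptotic coverage at least $1-\tau$, with equality if $\Sigma_a+\Sigma_b>0$ or $v=0$.*

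*(b) If $\kappa\to\infty$ and $\kappa=o(\min(N,K))$, then $(\tilde\theta-\theta)/\tilde V_\kappa^{1/2}\to_dN(0,1)$.*

Appendix C contains the proof. Part (b) gives one t-ratio that is standard normal in all four cases of Theorem 1. We prefer $\tilde V$, because the uniform guarantee of Theorem 2 does not cover the selection step.

The proofs of Theorems 2 and 3 are unchanged if $f$ also depends on finitely many lags of $\varepsilon_{it}$. They therefore cover first differences of any panel satisfying Assumption 1.

### 3.3 Efficiency

Let $\mathcal P$ be the class of processes satisfying Assumption 1 with fixed $p$ and $B$, together with $E|X_{it}-\theta|^p\le B$ and $\sigma^2\ge1/B$. We take $B$ large enough to include the Gaussian models (4.1) below, one of which is (2.3).

**Theorem 4.** *Let $N=o(T^2)$.*

*(a) $V^*/V_0\to1$ uniformly over $\mathcal P$.*

*(b) $\operatorname{var}(\hat\theta)/V^*\to1$ uniformly over $\mathcal P$ if and only if $N=o(T)$.*

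*(c) Under (2.5), $V/V^*\to1$ uniformly over $\mathcal P$.*

Appendix D contains the proof. Although the CHS formula $V_0$ need not be the variance of the sample mean, it is the efficiency bound for linear estimators. Along every sequence in $\mathcal P$ covered by Theorem 2(a), the tapered interval with (2.5) has exact asymptotic coverage. The ratio of its length to the oracle length tends to one.

### 3.4 Linear Regression

Let $Y_{it}=Z_{it}'\beta+U_{it}$, with $E[Z_{it}U_{it}]=0$ and $Q=E[Z_{it}Z_{it}']>0$. Suppose $(Z_{it},U_{it})$ is a fixed process of the form (2.1), Assumption 1(i) and (iii) hold, and $Z_{it}Z_{it}'$ and $Z_{it}U_{it}$ have $p>4$ moments.

Let $\tilde\beta$ be weighted least squares with weight $w_s$ on date $(k-1)L+s$, and let $\tilde Q$ be the tapered mean of $Z_{it}Z_{it}'$. For a vector $R$, compute $\tilde V$ from
$$\hat X_{it}=R'\tilde Q^{-1}Z_{it}(Y_{it}-Z_{it}'\tilde\beta).$$
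Let $V>0$ refer to $X_{it}=R'Q^{-1}Z_{it}U_{it}$. Let $\bar V$ be the largest corresponding value among the coordinates of $Z_{it}U_{it}$.

**Corollary 1.** *If Assumption 2 and (2.5) hold and $\bar V=o(V\min(N,T))$, then Theorem 3(a) holds for the interval $R'\tilde\beta\pm z\tilde V^{1/2}$ for $R'\beta$.*

Appendix E contains the proof. The condition on $\bar V$ is automatic with one regressor, and holds more generally when the score converges at the same rate in all directions.

## 4. Wide Panels

### 4.1 The Oracle Length Is Unattainable

The restriction $N=o(T^2)$ cannot be removed by a better method. Let $P_{\theta,s}$ be the law of
$$X_{it}=\theta+\sqrt s\,u_t+g_t-g_{t-1}+\varepsilon_{it},\qquad\theta\in\mathbb R,\quad s\in[0,1], \tag{4.1}$$
with independent standard normal shocks. These models satisfy Assumption 3 with $\chi=0$.

**Theorem 5.** *Suppose $\liminf N/T^2>0$, and let $V^*$ refer to $P_{0,0}$. Let $\mathcal C$ be any confidence set, possibly randomized, with Lebesgue measure $|\mathcal C|$. If $P_{0,0}(|\mathcal C|\le A\sqrt{V^*})\to1$ for some constant $A$, then*
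$$\inf_{\theta,s}P_{\theta,s}(\theta\in\mathcal C)\to0 .$$

Appendix F contains the proof, which also applies along subsequences. The cycle conceals permanent aggregate shocks with variance of order $T^{-2}$. They are harmless while the idiosyncratic variance $1/N$ dominates them, and they matter once it does not.

### 4.2 The Loss Can Diverge Arbitrarily Slowly

Let $\rho(m)$ be the maximal correlation between functions of $\{\gamma_t:t\le0\}$ and functions of $\{\gamma_t:t\ge m\}$.

**Theorem 6.** *Let Assumption 1 hold, and suppose $\rho(m)\le\rho<1$ for some $m\ge1$. For all $N$ and all $5\ell\le L\le T$,*
$$V\le C\,(T/\ell)^{2m}\,V^*,$$
*where $C$ depends only on $m$, $\rho$ and $\Psi$.*

Appendix G contains the proof. The bound needs no idiosyncratic noise and no knowledge of the order of cancellation. With $L=T$ and $\ell=\lfloor T/5\rfloor$, it says that one fixed taper is within a constant factor of the best linear estimator.

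Assumption 2 allows $T/\ell$ to diverge as slowly as we like. Hence, for any $A_T\to\infty$, the interval can be tuned to stay exact under Theorem 2(a) and be at most $A_T$ times the oracle length, with probability tending to one. The models (4.1) have $\rho(2)=0$, so Theorem 5 shows that $A_T$ cannot be bounded.

## 5. Summary and Discussions

Serial correlation allows a time effect to cancel, and this creates two boundaries. The sample mean is uniformly efficient only when $N/T\to0$. Inference at the oracle length is possible only when $N/T^2\to0$. Tapering and clustering by block achieves the best possible order on both sides of the second boundary.

The results have limits. We assume geometric mixing and a scalar parameter. Theorem 2 does not cover drifting sequences in which the additive time effect and a product-normal interaction both remain of leading order, a difficulty that already arises with independent time effects. Finally, we report no simulations. Rule (2.5) needs a long panel before the taper is nearly costless, and finite-sample tuning remains to be studied.

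# Appendix

Except in Appendix F, we set $\theta=0$. The symbols $\alpha$ and $\gamma$ denote whole sequences, $\Delta$ is the difference operator, and $C$ is a generic constant. We use that $E[e_{it}\mid\alpha]=E[e_{it}\mid\gamma]=0$, and that firms are i.i.d. given $\gamma$.

We also use the coupling of Berbee (1979). A group of $\gamma$'s dated at least $j$ periods after another group can be replaced by a copy independent of the earlier group. The copy differs from the original with probability at most $\beta(j)$.

## A. Proof of Theorem 1

The form $\langle\cdot,\cdot\rangle_M$ is positive semidefinite by (H.1). Write $|x|_M^2=\langle x,x\rangle_M$ and $\bar e_t=N^{-1}\sum_ie_{it}$. We have $|1|_M^2\le M+1$. By Lemma 1(a), $E|b|_M^2$ and $E|e_1|_M^2$ are bounded. Also $E|\bar e|_M^2=E|e_1|_M^2/N$.

With $\eta=T^{-1}\sum_t(b_t+\bar e_t)$,
$$T\hat\Omega_2=|b+\bar e-\eta|_M^2-N^{-2}\sum_i|X_i-\hat\theta|_M^2. \tag{A.1}$$
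Moreover, $N\hat\Omega_1$ is the sample variance of $a_i+T^{-1}\sum_te_{it}$.

**Case (i).** We have $N\hat\Omega_1\to_p\Sigma_a$ and $|\bar e-\eta|_M^2=O_p(1/N+M/T)$. The last term of (A.1) is $O_p(M/N)$. Lemma 2(a) gives $N\hat\Omega\to_p\Sigma_a+c\Sigma_b$. The central limit theorems for the independent sequences $a_i$ and $b_t$ give $\sqrt N\hat\theta\to_dN(0,\Sigma_a+c\Sigma_b)$.

**The residual mean.** The kernel $H$ is the $L^2$ limit of the covariance kernels of the random functions $G_T=T^{-1/2}\sum_tv(\cdot,\gamma_t)$. It is therefore positive semidefinite, and it is centered in each argument. Let $\phi_j$ be an orthonormal basis of the centered functions of $\alpha_1$, made of eigenfunctions of $H$. Put
$$\psi_j(y)=E[\phi_j(\alpha_1)v(\alpha_1,y)],\qquad v^J=v-\sum_{j\le J}\phi_j\psi_j .$$
Write $v_{it}=v(\alpha_i,\gamma_t)$. By orthogonality and (H.2),
$$|E[v^J_{10}v^J_{1t}]|=|E[v^J_{10}v_{1t}]|\le C\varrho^t\|v^J\|_2\qquad(t\ge0).$$
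Hence
$$\sup_TE\Big(T^{-1/2}\sum_tv^J_{1t}\Big)^2\le C\|v^J\|_2\to0\quad\text{as }J\to\infty. \tag{A.2}$$

The $\psi_j(\gamma_t)$ have $p$ moments and long-run covariance matrix $\operatorname{diag}(\lambda_j)$. So, jointly for $j\le J$,
$$N^{-1/2}\sum_i\phi_j(\alpha_i)\to_d\xi_j,\qquad T^{-1/2}\sum_t\psi_j(\gamma_t)\to_d\sqrt{\lambda_j}\,\zeta_j .$$
Given $(\alpha,\gamma)$, the $r_{it}$ are independent and centered, and their average variance tends in probability to $\sigma^2$. Lyapunov's theorem gives the conditional limit $N(0,\sigma^2)$ for $(NT)^{-1/2}\sum r_{it}$. With (A.2), we obtain $\Sigma_e=\sigma^2+\sum_j\lambda_j$ and, jointly,
$$(NT)^{-1/2}\sum_{i,t}e_{it}\to_d\mathcal S,\qquad E[G_T(\alpha_1)^2\mid\gamma]\to_d\sum_j\lambda_j\zeta_j^2 . \tag{A.3}$$
Jointly with these,
$$N^{-1}\sum_{i\ne j}H(\alpha_i,\alpha_j)\to_d\sum_j\lambda_j(\xi_j^2-1), \tag{A.4}$$
because truncating $H$ at $J$ eigenvalues causes a mean squared error of at most $2\sum_{j>J}\lambda_j^2$.

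**Case (ii).** By Lemma 1(a), $T^{-1/2}\sum_te_{it}$ has bounded fourth moment. Chebyshev's inequality given $\gamma$ yields
$$NT\hat\Omega_1=\sigma^2+E[G_T(\alpha_1)^2\mid\gamma]+o_p(1).$$
Since $X_{it}=e_{it}$,
$$T\hat\Omega_2=N^{-2}\sum_{i\ne j}\langle e_i,e_j\rangle_M+O\big(\sqrt M\,|\hat\theta|\,|\bar e|_M+M\hat\theta^2\big). \tag{A.5}$$
The remainder is $o_p(1/N)$. The variables $k_{ij}=\langle e_i,e_j\rangle_M-H(\alpha_i,\alpha_j)$ have mean zero given $\gamma$ and either firm. Thus
$$E\Big(N^{-1}\sum_{i\ne j}k_{ij}\Big)^2\le2E[k_{12}^2]\to0$$
by Lemma 2(a). Now apply (A.3) and (A.4).

**Case (iii).** Here
$$\sqrt{NT}\hat\theta=\sqrt{N/T}\,(g_T-g_0)+(NT)^{-1/2}\sum e_{it}.$$
Approximate $g_0$ in $L^2$ by a function of finitely many $\gamma$'s, and drop the first and last $\lfloor T^{1/4}\rfloor$ dates from the sums $\sum_t\psi_j(\gamma_t)$. Coupling then shows that $g_0$, $g_T$ and those sums are asymptotically independent. The derivation of (A.3) gives the stated limit.

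Next, $\eta=\hat\theta=O_p(1/T)$, so $|\bar e-\eta|_M^2=O_p(1/N+M/T^2)=o_p(1/M)$. Both $T\hat\Omega_1$ and the last term of (A.1) are $O_p(1/N)$. Lemma 2(b) gives $MT\hat\Omega\to_p2E[g_0^2]$.

**Case (iv).** By its formula in Lemma 1, $g_{it}$ is a function of $\alpha_i$ and $\gamma$ with $E[g_{it}\mid\gamma]=0$. So $H^\circ=E[g_{10}g_{20}\mid\alpha]$ is a centered covariance kernel with trace $E[g_{10}^2]>0$.

Telescoping shows that $\hat\theta^2$ and $\hat\Omega_1$ are $O_p(1/(NT^2))$, and that $E|e_1|_M^2=O(1/M)$. The remainder in (A.5) is then $O_p(1/(NT))=o_p(1/(NM))$. Repeat the argument of case (ii) with
$$k_{ij}=(M+1)\langle e_i,e_j\rangle_M-2H^\circ(\alpha_i,\alpha_j),$$
using Lemma 2(b).

**The worst case.** We use the following inequality (Székely and Bakirov, 2003; Roosta-Khorasani, Székely and Ascher, 2015). If $\nu_1,\dots,\nu_J\ge0$ sum to one and $x<1$, then $P(\sum\nu_j\xi_j^2<x)\le P(\xi_1^2<x)$. Letting $x\uparrow1$ and then $J\to\infty$ gives, for every summable nonnegative sequence,
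$$P\Big(\sum_j\nu_j(\xi_j^2-1)<0\Big)\le p_*:=P(\xi_1^2<1)=0.6826\ldots \tag{A.6}$$

Non-coverage tends to $\tau$ in case (i) and to zero in case (iii).

In case (ii), if $\sum\lambda_j(\xi_j^2-1)\ge0$, the limit of $NT\hat\Omega$ is at least $\sigma^2+\sum\lambda_j\zeta_j^2$. This is the positive conditional variance of $\mathcal S$ given $\zeta$, and $\mathcal S$ is conditionally normal. The same holds with $\xi$ and $\zeta$ exchanged. Both sums are negative with probability at most $p_*^2$. Limiting non-coverage is therefore at most $2\tau+p_*^2<0.667$.

In case (iv), non-coverage equals $P(\hat\Omega<0,\ \hat\theta\ne0)+o(1)$. By (A.6) its upper limit is at most $p_*$. In the Gaussian model (2.4), exactly one $\mu_j$ is positive and $\hat\theta\neq0$ almost surely, so the limit is $p_*$. ∎

## B. Proof of Theorem 2

Dates with positive weight in different blocks are at least $2\ell$ apart. Since $K\beta(2\ell)\to0$, we may assume that the blocks of $\gamma$ are independent.

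Put $F_{ik}=a_i+\tilde e_{ik}$ and $F_i=K^{-1}\sum_kF_{ik}$. Then $\tilde\theta=\bar F+\bar b$, where $\bar F$ and $\bar b$ are the means of the $F_i$ and the $\tilde b_k$. Direct calculation gives $E[\tilde\theta^2]=V$ and
$$E[S_1]\le V,\qquad E[S_2]\le V,\qquad E[S_3]\le V_a/K+V_b/N+V_e\le V. \tag{B.1}$$
Hence $\tilde V=O_p(V)$.

**Step 1: the firm term.** Given $\gamma$, the $F_i$ are i.i.d. and centered. Call their conditional variance $s^2$. Given $\alpha_1$, the $\tilde e_{1k}$ are i.i.d. and centered, so Assumption 3 gives $E[F_1^4]\le C(NV)^2$. Therefore
$$S_1=s^2/N+O_p(VN^{-1/2}). \tag{B.2}$$
We have $E[s^2]=N(V_a+V_e)$ and
$$s^2=\Sigma_a+\frac2K\sum_kE[a_1\tilde e_{1k}\mid\gamma]+\frac1{K^2}\sum_kE[\tilde e_{1k}^2\mid\gamma]+\frac1{K^2}\sum_{k\ne l}E[\tilde e_{1k}\tilde e_{1l}\mid\gamma].$$
The first two sums have independent terms. The last is a degenerate U-statistic whose kernel has second moment $E[\tilde e_{11}\tilde e_{12}\tilde e_{21}\tilde e_{22}]=\|\tilde H\|_2^2$. The variances of the three random terms are thus at most
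$$\frac4KE[a_1a_2\tilde H]\le4\chi(NV)^2,\qquad\frac{E[\tilde e_{11}^4]}{K^3}\le\frac{B(NV)^2}K,\qquad\frac{2\|\tilde H\|_2^2}{K^2}=2\chi^2(NV)^2 .$$
Consequently,
$$\chi\to0\quad\text{implies}\quad s^2/N=V_a+V_e+o_p(V). \tag{B.3}$$

**Step 2: the block term.** Algebra gives
$$S_2-S_3=\frac{N-1}N\Big[\frac1{K^2}\sum_k\tilde b_k^2+\frac2{K^2}\sum_k\tilde b_k\tilde e_{\cdot k}+\frac{2\bar a\bar b-\tilde\theta^2}K\Big]+\frac1{(NK)^2}\sum_k\sum_{i\ne j}F_{ik}F_{jk}.$$
The first term in brackets is $V_b+O_p(VK^{-1/2})$, and the third is $O_p(V/K)$.

For the second, let $u(\alpha_1)=E[\tilde b_1\tilde e_{11}\mid\alpha_1]$. Conditioning on $\gamma$ and applying Cauchy–Schwarz twice,
$$\|u\|_2^2=E[\tilde b_1u(\alpha_1)\tilde e_{11}]\le\|\tilde b_1\|_2\,E[u(\alpha_1)u(\alpha_2)\tilde H]^{1/2}\le\|\tilde b_1\|_2\|u\|_2\|\tilde H\|_2^{1/2}.$$
It follows that
$$E\Big(\frac1{K^2}\sum_k\tilde b_k\tilde e_{\cdot k}\Big)^2\le\frac{K\,E[\tilde b_1^2\tilde e_{11}^2]+K^2\|u\|_2^2}{NK^4}\le\Big(\frac BK+\chi\Big)V^2 .$$

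The term outside the brackets is a degenerate U-statistic in the firms, given $\gamma$. Given $\alpha$, the products $F_{1k}F_{2k}$ are i.i.d. with mean $a_1a_2+\tilde H$. So its second moment is at most
$$\frac2{(NK)^2}\Big(2\Sigma_a^2+2\|\tilde H\|_2^2+\frac{E[F_{11}^4]}K\Big)\le C\Big(\chi^2+\frac1K\Big)V^2 .$$
If $\chi\to0$, then $S_2-S_3=V_b+o_p(V)$. With (B.2) and (B.3), this gives $\tilde V/V\to_p1$.

**Step 3: normality.** For independent centered $y_j$, the characteristic function of $\sum y_j$ at $x$ is within $C|x|^3\sum E|y_j|^3$ of the normal one with the same variance. Hence
$$E[e^{\mathrm ix\bar F/\sqrt V}\mid\gamma]=e^{-x^2s^2/(2NV)}+O_p(N^{-1/2}),\qquad E[e^{\mathrm ix\bar b/\sqrt V}]=e^{-x^2V_b/(2V)}+O(K^{-1/2}).$$
Since $\bar b$ is a function of $\gamma$, (B.3) and bounded convergence prove (a).

**Step 4: a negligible time effect.** We claim that if $V_b/V\to0$, then
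$$V/S_1=O_p(1)\quad\text{and}\quad\tilde\theta/S_1^{1/2}\to_dN(0,1). \tag{B.4}$$
It suffices to show that $NV/s^2=O_p(1)$. Then (B.2), the Berry–Esseen theorem given $\gamma$, and $\bar b=o_p(\sqrt V)$ yield (B.4).

Passing to subsequences, either $\chi\to0$ and (B.3) applies, or $\chi\ge\chi_0>0$. In the second case, $\tilde H$ is positive semidefinite with trace at most $NKV$. Its top eigenvalue $\lambda$ therefore satisfies
$$\lambda\ge\|\tilde H\|_2^2/(NKV)\ge\chi_0^2NKV .$$
Let $\phi$ be a corresponding unit eigenfunction, and put $\psi_k=E[\phi(\alpha_1)\tilde e_{1k}\mid\gamma]$. The $\psi_k$ are i.i.d. and centered, with variance $\lambda$ and fourth moment at most $B(NKV)^2$. By Cauchy–Schwarz,
$$s\ge\Big|E[\phi(\alpha_1)a_1]+K^{-1}\sum_k\psi_k\Big| .$$
Berry–Esseen gives $P(s\le\epsilon\sqrt{NV})\le C(\epsilon+K^{-1/2})$ for every $\epsilon>0$, proving the claim.

Under the hypothesis of (b), every subsequence has a further subsequence to which (a) or (B.4) applies. Since $\tilde V\ge S_1$, part (b) follows. So does $V/\tilde V=O_p(1)$. ∎

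## C. Proof of Theorem 3

Let $q_d=\sum_s(\Delta^dw_s)^2$. Riemann approximation on the two ramps gives
$$q_0=\frac{1+O(\ell/L)}L,\qquad q_d\asymp L^{-2}\ell^{1-2d}\quad(d\ge1). \tag{C.1}$$
In particular, $q_{d+1}/q_d=O(\ell^{-2})$. For every finitely supported sequence $c$, Parseval's identity gives
$$\int\omega^2|\check c|^2\le C\sum_t(\Delta c_t)^2. \tag{C.2}$$

Let $x$ be $b$ or $e_1$, and suppose it is not zero. By Lemma 1, $x=\Delta^dy$ with $y$ regular and $h_y(0)>0$. Summation by parts turns a block average of $x$ into a weighted sum of $y$, with squared weights totalling $q_d$.

Since $|h_y(\omega)-h_y(0)|\le C\omega^2$, this sum has variance $h_y(0)q_d+O(q_{d+1})\asymp q_d$. Its fourth moment is $O(q_d^2)$ by Lemma 1(a). So Assumption 3 holds for large $T$, and
$$V_b\asymp q_{d_b}/K,\qquad V_e\asymp q_{d_e}/(NK),$$
where $d_b,d_e$ are the two orders. A zero component has $d=\infty$ and $q_\infty=0$.

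There are two possibilities.

1. If $\Sigma_a>0$ or $d_b\le d_e$, then $\chi\le V_e/V=O(1/\min(N,T))$. This includes $\Sigma_b>0$.
2. Otherwise $V_a=0$ and $V_b/V_e=O(N/\ell^2)\to0$.

Theorem 2 now gives (a).

For (b), in the first case (B.1) gives $|\tilde V_\kappa-\tilde V|\le\kappa S_3=o_p(V)$.

In the second case, work under the coupling of Appendix B. Cells sharing neither a firm nor a block are independent, so the mean of $\tilde e_{ik}^2$ is $E[\tilde e_{11}^2](1+o_p(1))$. The contributions of $\tilde b_k$ and $\tilde\theta$ to $S_3^{1/2}$ are $o_p(V^{1/2})$. Thus $S_3/V\to_p1$. Since $S_2=O_p(V)$ and $\kappa\to\infty$, we have $\tilde V_\kappa=S_1$ with probability tending to one. Apply (B.4). ∎

## D. Proof of Theorem 4

By (H.2), the autocovariances of $b$ and $e_1$ decay geometrically, uniformly over $\mathcal P$. So $|h(\omega)-h(0)|\le C\omega^2$. Also $h\ge1/(BN)$ everywhere. Hence
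$$\Big|\frac{h(\omega)}{h(0)}-1\Big|+\Big|\frac{h(0)}{h(\omega)}-1\Big|\le CN\omega^2. \tag{D.1}$$

**(a)** Let $n=\lceil\sqrt N\rceil$. Let $y_t$ equal one on $\{1,\dots,T\}$ and fall linearly to zero over $n$ dates on each side. Then $\sum y_t^2\le T+2n$ and $\sum(\Delta y_t)^2=2/n$. By (C.2) and (D.1),
$$\int\frac{|\check y|^2}h\le\frac{T+Cn}{h(0)}.$$
Every $c$ admissible in (2.2) satisfies
$$1=\Big(\sum_tc_ty_t\Big)^2\le\int|\check c|^2h\cdot\int\frac{|\check y|^2}h .$$
So the minimum in (2.2) is at least $h(0)/(T+Cn)$.

Placing the two ramps inside $\{1,\dots,T\}$ and normalizing gives an admissible $c$. Its value is at most $h(0)(T+Cn)/(T-2n)^2$. Since $V_0=\Sigma_a/N+h(0)/T$ and $n=o(T)$, this proves (a).

**(b)** Geometric decay gives $\operatorname{var}(\hat\theta)=V_0+O(T^{-2})=V_0(1+O(N/T))$ uniformly. In (2.3) the ratio to $V_0$ is exactly $1+2N/T$.

**(c)** By (C.1), (C.2) and (D.1),
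$$V_b+V_e=\frac1K\int|\check w|^2h=\frac{h(0)}{KL}\Big(1+O\Big(\frac\ell L+\frac N{L\ell}\Big)\Big).$$
Under (2.5) this is $(1+o(1))h(0)/T$. ∎

## E. Proof of Corollary 1

Work under the coupling of Appendix B, and let $n=\min(N,T)$. For each entry of $Z_{it}Z_{it}'$, the corresponding $V$ is $O(1/n)$. Hence
$$\tilde Q^{-1}-Q^{-1}=O_p(n^{-1/2}),\qquad\tilde\beta-\beta=O_p(\bar V^{1/2}).$$
So $R'(\tilde\beta-\beta)$ differs from the tapered mean of $X_{it}$ by $O_p((\bar V/n)^{1/2})=o_p(V^{1/2})$.

Each $S_j^{1/2}$ is a seminorm of the panel from which it is computed, and
$$\hat X_{it}-X_{it}=R'(\tilde Q^{-1}-Q^{-1})Z_{it}U_{it}-R'\tilde Q^{-1}Z_{it}Z_{it}'(\tilde\beta-\beta).$$
By (B.1), each seminorm of this difference is $O_p((\bar V/n)^{1/2})$. Replacing $X$ by $\hat X$ therefore changes $\tilde V$ by $o_p(V)$. Since $V/\tilde V=O_p(1)$, the t-ratio changes by $o_p(1)$. ∎

## F. Proof of Theorem 5

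The vector of cross-sectional means is sufficient for $(\theta,s)$. It is normal with mean $\theta\mathbf 1$ and covariance $\Gamma_s=(s+1/N)I+D$. Here $D$ is tridiagonal, with 2 on the diagonal and $-1$ beside it. Its eigenvalues are
$$4\sin^2\frac{\pi j}{2T+2}\ge\frac{j^2}{T^2},\qquad j=1,\dots,T.$$
Also $(D^{-1}\mathbf 1)_t=t(T+1-t)/2$, so $\mathbf 1'D^{-1}\mathbf 1=T(T+1)(T+2)/12\le T^3$. Weights proportional to $D^{-1}\mathbf 1$ show that, under $P_{0,0}$ and for large $T$,
$$V^*\le\frac{12}{T^3}+\frac3{2NT}\le\frac{C_1}{T^3}.$$

Fix $\nu>0$ and set $s=\nu/T^2$. The eigenvalues $x_j$ of $s\Gamma_0^{-1}$ are at most $\nu/j^2$. So the Kullback–Leibler divergence of $P_{\theta,s}$ from $P_{0,0}$ is
$$\tfrac12\sum_j\big(x_j-\log(1+x_j)\big)+\tfrac12\theta^2\,\mathbf 1'\Gamma_0^{-1}\mathbf 1\le\nu^2+\theta^2T^3 .$$
Draw $\theta$ from $N(0,\nu/T^3)$, and let $\bar P$ be the resulting mixture of the $P_{\theta,s}$. By convexity its divergence is at most $\nu^2+\nu$. Every event $\mathcal E$ thus satisfies
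$$\bar P(\mathcal E)\le\frac{\nu^2+\nu+\log2}{\log(1/P_{0,0}(\mathcal E))}.$$
It follows that $|\mathcal C|\le AC_1^{1/2}T^{-3/2}$ with $\bar P$-probability tending to one.

The posterior of $\theta$ is normal with precision
$$T^3/\nu+\mathbf 1'\Gamma_s^{-1}\mathbf 1\le T^3/\nu+T/s=2T^3/\nu .$$
Its density is at most $T^{3/2}/\sqrt{\pi\nu}$. Average coverage under the prior is therefore at most $A\sqrt{C_1/(\pi\nu)}+o(1)$. The infimum of coverage is no larger, and $\nu$ is arbitrary. ∎

## G. Proof of Theorem 6

Let $x_t=b_t+\bar e_t$, which has spectral density $h$. Given $\alpha$, it is a centered function of $\gamma_t$ plus noise that is uncorrelated over time and with every function of $(\alpha,\gamma)$. Apply $\rho(m)\le\rho$ given $\alpha$, and then Cauchy–Schwarz. This shows that $x_t$ satisfies the hypothesis of Lemma 3.

Smoothness of $\Psi$ gives $\sum_s|\Delta^mw_s|\le C\ell^{-m}$. Together with $|\check w|\le1$, summation by parts yields
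$$|\check w(\omega)|\le C(1+\ell|\omega|)^{-m}\le C(T/\ell)^m(1+T|\omega|)^{-m}.$$
Insert this in $V=\Sigma_a/N+K^{-1}\int|\check w|^2h$, and apply Lemma 3 and (2.2). ∎

## H. Technical Lemmas

Let $I$ range over the $T+M$ nonempty intersections of $\{1,\dots,T\}$ with $M+1$ consecutive integers. With $x(I)=\sum_{t\in I}x_t$,
$$\langle x,y\rangle_M=\frac1{T(M+1)}\sum_Ix(I)\,y(I). \tag{H.1}$$

Let $\mathcal F_t$ be generated by $\alpha$ and all shocks dated $t$ or earlier. Fix $q\in(4,p)$. Call a stationary adapted sequence *regular* if, for some $C$ and $\varrho<1$,
$$\|E[x_j\mid\mathcal F_0]\|_q\le C\varrho^j\qquad(j\ge0). \tag{H.2}$$
The sequences $b_t$, $e_{it}$ and $v_{it}$ are regular. Indeed, for $j\geq1$, replacing $\gamma_j$ by a copy independent of $\mathcal F_0$ makes the conditional mean zero. Hölder's inequality then bounds the left side by $2\|x_0\|_p\,\beta(j)^{1/q-1/p}$.

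### H.1 The Order of Cancellation

This lemma uses the martingale decomposition of Gordin (1969).

**Lemma 1.** *Let $x$ be regular.*

*(a) $\|\sum c_tx_t\|_q\le C(\sum c_t^2)^{1/2}$ for all finitely supported $c$.*

*(b) If $h_x(0)=0$, then $x=\Delta g$, where $g_t=-\sum_{j\ge1}E[x_{t+j}\mid\mathcal F_t]$ is regular.*

*(c) If $x\ne0$, then $x=\Delta^dy$ for a finite $d\ge0$ and a regular $y$ with $h_y(0)>0$.*

*Proof.* (a) Write $x_t=\sum_{j\ge0}(E[x_t\mid\mathcal F_{t-j}]-E[x_t\mid\mathcal F_{t-j-1}])$. For each $j$ the summands are martingale differences in $t$, with $L^q$ norm $O(\varrho^j)$. Apply the Burkholder and Minkowski inequalities and sum over $j$.

(b) Regularity of $g$ follows from (H.2). The sequence
$$x_t-\Delta g_t=\sum_{j\ge0}\big(E[x_{t+j}\mid\mathcal F_t]-E[x_{t+j}\mid\mathcal F_{t-1}]\big)$$
is a stationary martingale difference. Its variance equals the long-run variance of $x$, which is zero.

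(c) The autocovariances decay geometrically, so $h_x$ is real analytic. It is not identically zero, so any zero at the origin has finite order. Each use of (b) divides the spectral density by $|1-e^{\mathrm i\omega}|^2$, which lowers that order by two. ∎

### H.2 Triangular-Weight Estimators

**Lemma 2.** *Let $(x,y)$ be $(b,b)$ or $(e_1,e_2)$, and let $M\to\infty$ with $M=o(T)$.*

*(a) $\langle x,y\rangle_M\to\sum_jE[x_0y_j\mid\alpha]$ in $L^2$.*

*(b) If $x=\Delta g$ and $y=\Delta g'$ as in Lemma 1(b), then $(M+1)\langle x,y\rangle_M\to2E[g_0g_0'\mid\alpha]$ in $L^2$.*

*Proof.* (a) By (H.2) and Hölder's inequality, $\|E[x_0y_j\mid\alpha]\|_2$ decays geometrically in $|j|$. So $E[\langle x,y\rangle_M\mid\alpha]$ converges to the stated limit.

By Lemma 1(a), the variables $x(I)y(I)/(M+1)$ are bounded in $L^{q/2}$. Center them given $\alpha$. For windows at least $M$ apart, coupling bounds their covariance by $C\beta(M)^{1-4/q}$. Only $O(TM)$ pairs of windows are closer. By (H.1), the expected conditional variance of $\langle x,y\rangle_M$ tends to zero.

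(b) Put $n=M+1$. By (H.1), up to $O(M/T)$ in $L^2$, the quantity equals
$$\frac1T\sum_{t=1}^T(g_{t+n}-g_t)(g'_{t+n}-g'_t).$$
This expression and the claimed limit are bilinear in $(g,g')$, with $L^2$ norm at most $4\|g_0\|_4\|g_0'\|_4$. Both $g_0$ and $g_0'$ are centered given $\alpha$. By $L^4$ approximation, we may assume in addition that they are bounded and depend on finitely many dates.

By mixing, the conditional mean of each summand then tends to $2E[g_0g_0'\mid\alpha]$. If the dates $t,t+n,t',t'+n$ are pairwise at least $J$ apart, the conditional covariance of summands $t$ and $t'$ is at most $\epsilon_J$, where $\epsilon_J\to0$. Once $n\ge J$, only $O(TJ)$ pairs fail this condition. Let $T\to\infty$ and then $J\to\infty$. ∎

### H.3 A Lower Bound for All Linear Estimators

The ideas behind this lemma are the link between past-future correlation and spectral regularity (Helson and Sarason, 1967) and polynomial inequalities for doubling weights (Mastroianni and Totik, 2000). We give a direct proof with uniform constants.

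**Lemma 3.** *Let $x_t$ be centered and stationary with spectral measure $\mu$. Suppose linear combinations of $\{x_t:t\le0\}$ and of $\{x_t:t\ge m\}$ have correlation at most $\rho<1$. If $c_1+\dots+c_T=1$, then*
$$\int(1+T|\omega|)^{-2m}d\mu\le C(m,\rho)\int|\check c|^2d\mu .$$

*Proof.* Distances between frequencies are measured on the circle. Let $(d_k)$ be absolutely summable, with $d_k=0$ for $-m<k<0$. Applying the hypothesis to real and imaginary parts gives
$$(1-\rho^2)\int\Big|\sum_{k\ge0}d_ke^{\mathrm ik\omega}\Big|^2d\mu\le\int\Big|\sum_{k\in\mathbb Z}d_ke^{\mathrm ik\omega}\Big|^2d\mu. \tag{H.3}$$

Let $\delta=1/(C_0T)$, where $C_0\ge2(m+1)$ is a large constant depending on $m$. Let $I$ be the arc of radius $\delta$ around any $\omega_0$. Take a smooth $\varphi\ge0$ supported in $I$, with $\int\varphi(u)\,du=\delta$ and $|\varphi^{(j)}|\le C\delta^{-j}$ for $j<m$. Put
$$d_k=\delta^{m-1}\frac{(k+1)\cdots(k+m-1)}{(m-1)!}\int\varphi(u)e^{-\mathrm iku}du .$$
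These coefficients vanish for $-m<k<0$. The full Fourier series is $\delta^{m-1}$ times a differential operator of order $m-1$ applied to $\varphi$. It is therefore bounded by $C$ and supported in $I$.

For $\omega\notin I$, Abel summation of the binomial series gives
$$\sum_{k\ge0}d_ke^{\mathrm ik\omega}=\delta^{m-1}\int\frac{\varphi(u)\,du}{(1-e^{\mathrm i(\omega-u)})^m}.$$
Suppose $|\omega-\omega_0|\ge C_0\delta$. For $C_0$ large and $u\in I$, the ratio of $(1-e^{\mathrm i(\omega-u)})^{-m}$ to its value at $u=\omega_0$ is within $1/2$ of one. The last display then has modulus at least $\frac12(\delta/|\omega-\omega_0|)^m$. By (H.3),
$$\int_{|\omega-\omega_0|\ge C_0\delta}\Big(\frac\delta{|\omega-\omega_0|}\Big)^{2m}d\mu\le C\mu(I). \tag{H.4}$$

Let $I'$ be the arc of radius $\delta$ around $\omega_0+2C_0\delta$. Then (H.4) gives $\mu(I')\le C\mu(I)$. Applied to $I'$, it gives $\mu\{|\omega-\omega_0|<C_0\delta\}\le C\mu(I')$. Hence, for every $\omega_0$,
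$$\int(1+T|\omega-\omega_0|)^{-2m}d\mu\le C\mu(I). \tag{H.5}$$

Now let $D_T(\omega)=T^{-1}\sum_{t=1}^Te^{\mathrm it\omega}$, so that $|D_T(\omega)|\le C/(1+T|\omega|)$. The trigonometric polynomial $U=\check c\,D_T^m$ has degree at most $(m+1)T$, and $U(0)=1$. Choose $\omega_0$ to maximize $|U|$. Bernstein's inequality $\|U'\|_\infty\le(m+1)T\|U\|_\infty$ shows that $|U|\ge1/2$ on $I$. Thus $(1+T|\omega_0|)^m\le C|\check c|$ on $I$.

Finally, $1+T|\omega-\omega_0|\le(1+T|\omega|)(1+T|\omega_0|)$. With (H.5),
$$\int(1+T|\omega|)^{-2m}d\mu\le C(1+T|\omega_0|)^{2m}\mu(I)\le C\int_I|\check c|^2d\mu .\qquad∎$$
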